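# How Much Safety Can a Watermark Buy? Optimal Terminal Margins for Linear Time-Varying Systems under Arbitrary Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Watermarking adds a private excitation to the control input so that sensor attacks can be detected. Its standard guarantees bound the average power of an undetected attack, which does not rule out a brief attack that causes a collision. This paper considers a linear time-varying (LTV) Gaussian plant, with unconstrained inputs and nondegenerate outputs, that makes $T$ trips from a known initial state. A scalar error must be small at the end of every trip, and all sensors may be attacked by any causal rule. We determine the smallest margin $\kappa\sqrt{2\log T}$ that any controller, watermark, and detector can guarantee as $T\to\infty$. The result covers plants with noiseless full-state sensing and plants whose input reaches every output direction in one step. For the latter, the optimum has a closed form with three regimes, and this form is a lower bound for all the other plants. Without secret inputs, no defense improves on ignoring the sensors. Secret inputs can at best halve that margin, or equivalently raise the number of safe trips to its fourth power, and this limit is sharp.

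## I. Introduction

A vehicle that docks, lands, or parks using networked measurements can be destroyed by a single successful attack. Dynamic Watermarking was extended to LTV models by Porter et al. [1] with autonomous vehicles in mind. Their theorem guarantees that persistent generalized replay attacks are eventually detected, and they note that attacks of finite duration fall outside this guarantee. An operator, however, needs to know how much clearance the vehicle requires and how much of that clearance a watermark can save. This paper answers both questions for repeated trips with a terminal constraint.

### A. Attack Models

Replay attacks substitute recorded measurements for current ones [2]. Generalized replay attacks scale the true measurement and add the output of a simulated plant [1], [4]. Satchidanandan and Kumar [3] allow the reports to be arbitrary causal functions of the true measurements, and we use this last model. The attacker knows the plant and the defense, except for the defender's random numbers. It may wait for favorable noise, abandon an attempt, and try again.

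### B. Attack Detection Algorithms

*1) Passive Methods:* For a given loop and detector, attack impact has been measured by reachable sets and peak bounds [6]–[8]. Relative entropy constraints remove the dependence on the detector. They have been used to bound the mean squared error [9] and the probability of leaving a safe region [10]. Tanaka et al. [11] study a game between an attacker that misguides a vehicle and a detector that observes it. These analyses do not optimize over secret control inputs.

*2) Active Methods:* Watermarks were introduced to expose replay attacks [2]. For several classes of time-invariant plants, they force every undetected attack to have zero average distortion power [3]. Later work treats general time-invariant [4] and time-varying [1] plants under generalized replay attacks, finite-sample tests [5], and the trade-off between detection delay and control cost [12].

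The closest study of physical impact is [13]. It computes outer approximations of what an attacker can reach under four detectors, and finds the watermarking detector comparable to the passive ones. It leaves open whether a different controller, watermark, or test could do better.

### C. Contributions

This paper makes three contributions for the repeated-trip model.

1. It finds the optimal terminal margin over all defenses, under a condition on the directions that the input can excite (Theorem III.4). The matching attack works against every defense at once.
2. It gives a closed form that is exact when the input can excite every output direction and is a lower bound otherwise (Theorem III.5). A simple test with a finite-sample guarantee approaches it in the first of its three regimes.
3. It treats constraints imposed at every step. The same margins are optimal if the constrained variable can be actuated independently of the outputs (Corollary III.8). For fully actuated plants with noiseless full-state sensing, an arbitrarily weak watermark beats every defense without secret inputs, provided no single noise step contributes much to the error (Theorem III.9).

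Several ingredients are borrowed. The idea that a watermark stops the attacker from isolating the noise is from [3]. The function $\varphi$ below encodes the sparse mixture detection boundary of Ingster [14] and Donoho and Jin [15]. Our counting test adapts higher criticism [15] to an adaptive adversary, and the Hellinger distance argument is standard in that literature [16]. Estimating by the midpoint of all consistent values is the basic device of optimal recovery [17].

Section II defines the problem, and Section III states and proves the main results. Section IV gives an implementable test, and Section V gives examples. The appendix collects statistical facts.

### D. Notation

The Euclidean norm is $\|\cdot\|$, and $x_+=\max\{x,0\}$. The stacked vector $(a_1,\dots,a_t)$ is written $a_{\le t}$. The standard Gaussian measure in any dimension is $\mathsf N$, and its scalar upper tail is $\bar\Phi$. Limits are taken as $T\to\infty$, and
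$$M=\sqrt{2\log T}.$$
For $\Lambda,D\ge0$, let
$$\varphi(\Lambda,D)=(\sqrt\Lambda+\sqrt D)^2+(\sqrt\Lambda-\sqrt D)_+^2 .$$
This function is continuous and nondecreasing in both arguments. It satisfies $2\Lambda\le\varphi\le2\Lambda+2D$, with equality on the right when $D\le\Lambda$.

## II. Inspiration for a Safety Guarantee

A *trip* is a run of $m$ steps of the LTV system
$$x_{n+1}=A_nx_n+B_nu_n+w_n,\qquad x_0=0,\tag{1}$$
$$y_n=C_nx_n+z_n+v_n\in\mathbb R^r,\qquad 1\le n\le m.\tag{2}$$
The noises $w_n\sim\mathcal N(0,\Sigma_{w,n})$ and $z_n\sim\mathcal N(0,\Sigma_{z,n})$ are independent. The attack is $v_n$, and $y_n$ is called the *report*. No stability is assumed. The plant makes $T$ trips with independent noise.

The *terminal error* of a trip is the scalar $c^\top x_m$. Let $\sigma^2>0$ be its variance under *dead reckoning*, that is, when $u=0$.

The guarantee in [1] concerns attacks whose time-averaged power is nonzero. An attack that corrupts one trip out of $T$ can have vanishing average power and still cause a large terminal error. We therefore use a different criterion.

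**Definition II.1.** A *defense* chooses inputs and alarms as causal functions of the reports of all trips so far and of private randomness. It is *public* if its inputs do not use that randomness. An *attack* chooses $v_n$ as a causal function of the true outputs $C_nx_n+z_n$ of all trips so far, including the current output, and of its own randomness.

**Definition II.2.** A trip is a *miss* at margin $\kappa$ if $|c^\top x_m|>\kappa M$. Let $k$ be the last step at which the input affects $c^\top x_m$. The margin $\kappa$ is *achievable* if there are defenses, indexed by $T$, for which the following probabilities tend to zero:

- the probability of any alarm when $v=0$;
- the supremum over attacks of the probability that some trip is a miss although no alarm was raised up to and including its $k$th report.

The infimum of the achievable margins is $\kappa^*$.

We assume $k\ge1$, since otherwise no report can be acted on. To keep all variables defined, we let the system continue unchanged after an alarm.

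**Theorem II.3.** The infimum of the margins achievable by public defenses is $\sigma$.

*Proof (Theorem II.3).* Dead reckoning achieves every $\kappa>\sigma$ by a union bound.

Against a public defense, the attacker can compute the inputs. It applies them to a simulated plant with independent noise and reports the simulated outputs. These reports have the attack-free law. Given the reports, the terminal errors are independent Gaussians of variance $\sigma^2$. Each trip is thus a miss with probability at least $\bar\Phi(\kappa M/\sigma)=T^{-\kappa^2/\sigma^2-o(1)}$. If $\kappa<\sigma$, some trip is a miss with probability tending to one. ∎

Any improvement over dead reckoning must therefore come from secret inputs.

## III. Optimal Dynamic Watermarking

Let $y^0=(y^0_1,\dots,y^0_m)$ be the output of a trip with $u=0$ and $v=0$. We make the following assumption throughout.

**Assumption III.1.** The covariance of $y^0$ is nonsingular.

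There is then an invertible block lower triangular matrix $\mathcal V$ such that $\nu=\mathcal Vy^0$ is standard normal. It is the Kalman filter followed by a matrix normalization factor like that of [1]. By linearity,
$$\mathcal Vy=\nu+\Gamma u+d,\qquad d=\mathcal Vv,$$
where $(\Gamma u)_n$ depends only on $u_0,\dots,u_{n-1}$. The attacker thus observes $\nu+\Gamma u$ and chooses the *distortion* $d$ causally. The defender computes the residual
$$\rho=\mathcal Vy-\Gamma u=\nu+d.\tag{3}$$
Given the defender's randomness, the residuals determine the reports, inputs, and alarms recursively.

From now on $\nu$, $d$, $\rho$, and the rows of $\Gamma$ are restricted to steps $1,\dots,k$. Gaussian regression gives
$$c^\top x_m=G^\top\nu+g\omega+U.\tag{4}$$
Here $g\ge0$, and $\omega$ is standard normal and independent of $\nu$. The term $U$ is linear in $u_0,\dots,u_k$, and $u_k$ can give it any value. Put
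$$s=\|G\|,\qquad \vartheta=g^2/\sigma^2,\qquad\text{so that}\qquad\sigma^2=s^2+g^2 .$$
The number $\vartheta$ is the share of the error variance that honest sensors cannot predict in time. If there were no attacker, the optimal margin would be $g=\sigma\sqrt\vartheta$.

**Assumption III.2.** The range of $\Gamma$ is a product $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_k$ of subspaces of $\mathbb R^r$.

This holds in each of the following cases.

- If every $C_{n+1}B_n$ has full row rank, then $\Gamma$ is onto by block triangularity.
- If $C_n=I$ and $z_n=0$, then we may take $\nu_{n+1}=\Sigma_{w,n}^{-1/2}w_n$. This makes $\Gamma$ block diagonal, whatever the ranks of the $B_n$.
- If the plant is time-invariant with one output, then an initial set of rows of $\Gamma$ vanishes and the other rows are independent.

Let $\Pi_n$ be the orthogonal projection onto $\mathcal S_n$, let $\Pi_n^\perp=I-\Pi_n$, and let $\Pi$ be the projection onto $\mathcal S$. We call $\Pi_n\nu_n$ the *maskable* part of the innovation. We call $\Pi_n^\perp\nu_n$ the *exposed* part, because no input can hide it from the attacker.

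**Definition III.3.** A *scenario* $X=(\bar\nu,\bar\omega,\bar d)$ is a value of $(\nu,\omega,d)/M$. Its report and error are
$$\operatorname{rep}X=\bar\nu+\bar d,\qquad \operatorname{err}X=G^\top\bar\nu+g\bar\omega .$$
For $0\le t\le k$, let
$$R_t=\sum_{n\le t}\|\Pi_n^\perp(\bar\nu_n+\bar d_n)\|^2,\qquad D_t=\sum_{n\le t}\|\Pi_n\bar d_n\|^2,$$
$$\Lambda_t=\bar\omega^2+\|\Pi\bar\nu\|^2+\sum_{n>t}\|\Pi_n^\perp\bar\nu_n\|^2 .$$
The *cost* of $X$ is
$$J(X)=\max_{0\le t\le k}\begin{cases}R_t+\Lambda_t,&D_t=0,\\ R_t+\varphi(\Lambda_t,D_t),&D_t>0.\end{cases}\tag{5}$$

Informally, $\Lambda_t$ measures the favorable noise that the attacker needs but has not seen by step $t$. It must keep about $T^{\Lambda_t}$ attempts in progress for one to succeed. These attempts must hide among the $T^{1-R_t}$ honest trips with similar exposed reports. While $D_t=0$, they can replace those trips outright. Once $D_t>0$, they form a sparse mixture that can be detected by counting.

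**Theorem III.4.** Under Assumptions III.1 and III.2, $\kappa^*$ equals
$$\kappa_{\mathcal S}=\tfrac12\sup\{\operatorname{err}X-\operatorname{err}X':\ \operatorname{rep}X=\operatorname{rep}X',\ J(X)\le1,\ J(X')\le1\}.\tag{6}$$
More precisely, under Assumption III.1 the following hold for any product of subspaces $\mathcal S$.

1. If $\mathcal S\subseteq\operatorname{range}\Gamma$, every $\kappa>\kappa_{\mathcal S}$ is achievable with a Gaussian watermark whose covariance does not depend on $T$.
2. If $\operatorname{range}\Gamma\subseteq\mathcal S$ and $\kappa<\kappa_{\mathcal S}$, one sequence of attacks defeats all defenses. Uniformly over defenses, it causes a miss with probability $1-o(1)$ and changes the probability of an alarm by $o(1)$.

Once the first step with $\Pi_n\bar d_n\ne0$ is fixed for each of $X$ and $X'$, problem (6) is a second-order cone program. So $\kappa_{\mathcal S}$ is the largest value among $(k+1)^2$ such programs. When all directions are maskable, it is explicit.

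**Theorem III.5.** Under Assumption III.1, $\kappa^*\ge\sigma\psi(\vartheta)$, where
$$\psi(\vartheta)=\begin{cases}\dfrac1{2\sqrt{1-\vartheta}},&0\le\vartheta\le\frac13,\\[2mm]\dfrac{\sqrt\vartheta+\sqrt{1+\vartheta}}{2\sqrt2},&\frac13\le\vartheta\le\frac{2+\sqrt2}8,\\[2mm]\sqrt\vartheta,&\frac{2+\sqrt2}8\le\vartheta\le1.\end{cases}\tag{7}$$
Equality holds if $\Gamma$ is onto.

In particular, no defense achieves a margin below $\sigma/2$. Suppose that $\Gamma$ is onto and that a large fixed clearance keeps dead reckoning safe for $T_0$ trips. To leading order in the exponent, the best defense is then safe for $T_0^{1/\psi(\vartheta)^2}$ trips. For $\vartheta\le1/3$, this is $T_0^{4(1-\vartheta)}$. For $\vartheta\ge(2+\sqrt2)/8\approx0.427$, the optimal margin is the same as with no attacker.

### A. Intermediate Results

We first show that a watermark confines every undetected trip to scenarios of cost at most about one.

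Assume $\mathcal S\subseteq\operatorname{range}\Gamma$ and fix a watermark strength $\mu>0$. Before each trip, the defender draws independent standard normal vectors $\zeta_1,\dots,\zeta_k\in\mathbb R^r$. It chooses $u_0,\dots,u_{k-1}$ so that
$$(\Gamma u)_n=\mu\Pi_n\zeta_n.\tag{8}$$
Define
$$a_n=\Pi_n^\perp\nu_n+\Pi_n\frac{\nu_n+\mu\zeta_n}{\sqrt{1+\mu^2}},\qquad \xi_n=\Pi_n^\perp\zeta_n+\Pi_n\frac{\mu\nu_n-\zeta_n}{\sqrt{1+\mu^2}}.\tag{9}$$
This change of variables is orthogonal, so $a$, $\xi$, and $\omega$ are independent and standard normal.

The defender computes $b_n$ and $h_n$ from the formulas for $a_n$ and $\xi_n$, with $\rho_n$ in place of $\nu_n$. Thus
$$b_n=a_n+\Pi_n^\perp d_n+\frac{\Pi_nd_n}{\sqrt{1+\mu^2}},\qquad h_n=\xi_n+\frac{\mu\,\Pi_nd_n}{\sqrt{1+\mu^2}}.\tag{10}$$

The attacker's observation $\nu_n+\mu\Pi_n\zeta_n$ is a function of $a_n$. Hence $d_n$ and $b_n$ are functions of $a_{\le n}$, earlier trips, and the attacker's randomness. By induction, this remains true if a function of $b_{\le n-1}$ is added to the right side of (8). This is the only property of the inputs that the next theorem uses.

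For each trip, let
$$\hat R_t=\frac{\|b_{\le t}\|^2}{M^2},\qquad \hat D_t=\frac{\|h_{\le t}-\xi_{\le t}\|^2}{M^2},\qquad \hat\Lambda_t=\frac{\omega^2+\|\xi\|^2+\sum_{n>t}\|a_n\|^2}{M^2}.$$

**Theorem III.6.** For each $\eta\in(0,1)$ there are detectors whose false alarm probability tends to zero and which have the following property. With probability $1-o(1)$, uniformly over attacks, every trip and every $0\le t\le k$ with no alarm up to and including report $t$ satisfy
$$\hat R_t+\Big(\sqrt{\hat\Lambda_t}+\sqrt{\hat D_t}\Big)^2\le1+\eta,\tag{C1}$$
$$\hat R_t+\varphi(\hat\Lambda_t,\hat D_t)\le1+\eta\quad\text{if }\hat D_t\ge\eta.\tag{C2}$$

*Proof (Theorem III.6).* Fix a small $\gamma\in(0,\eta/2)$, and let $R$ and $D$ range over the finite grid $\gamma\mathbb Z\cap[0,9]$. The detector runs two kinds of tests.

- **Energy test.** Raise an alarm at report $t$ if $\|b_{\le t}\|^2+\|h_{\le t}\|^2\ge(1+\gamma)M^2$.
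- **Counting test.** For each $t\ge1$, each $R$, and each $D\ge\eta/2$, keep a running sum over trips of
$$\mathbf 1\{\hat R_t\ge R\}\big(\mathbf 1\{\|h_{\le t}\|^2\ge4DM^2\}-\pi\big),\tag{11}$$
where $\pi=\mathbb P(\|\xi_{\le t}\|^2\ge4DM^2)$. Update it at report $t$, and raise an alarm if it reaches $\Theta=T^{(1-R-4D)/2+\gamma}$.

*False alarms.* With no attack, $(b,h)=(a,\xi)$. By Lemma A.1(a), the energy test fires in some trip with probability at most $T^{-\gamma+o(1)}$. The terms (11) are independent and centered, with total variance at most $T^{1-R-4D+o(1)}$. By Kolmogorov's maximal inequality, each counting test fires with probability at most $T^{-2\gamma+o(1)}$. The number of counting tests does not depend on $T$.

*Number of attempts.* Fix an attack and a triple $(t,R,D)$ with $t\ge1$. Call a trip an *attempt* if no alarm occurred in earlier trips, $\hat R_t\ge R$, and $\hat D_t\ge D$. Let $N$ be the number of attempts.

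For each trip, condition on the earlier trips, the attacker's randomness, and $a_{\le t}$. This determines whether the trip is an attempt, and it determines the shift $h_{\le t}-\xi_{\le t}$. The variables $\omega$, $\xi$, and $a_{t+1},\dots,a_k$ remain standard normal.

Let $\varrho=\sqrt{(1+\gamma-R)_+}$. By Lemma A.1(b), an attempt triggers the energy test with conditional probability at least $T^{-(\varrho-\sqrt D)_+^2-o(1)}$. At most one attempt can trigger it. Therefore
$$\mathbb E N\le T^{(\varrho-\sqrt D)_+^2+o(1)}.\tag{12}$$

Now let $D\ge\eta/2$. By Lemma A.1(b), the conditional mean of (11) is nonnegative in every trip. In an attempt it is at least $T^{-D-o(1)}-T^{-4D+o(1)}=T^{-D-o(1)}$. The sum of (11) over the trips with no earlier alarm is at most $\Theta+1$. Taking expectations gives
$$\mathbb E N\le T^{D+o(1)}(\Theta+1)\le T^{\max\{(1-R)/2-D+\gamma,\ D\}+o(1)}.\tag{13}$$

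*Noise available to the attempts.* Each attempt has $\hat\Lambda_t\ge x+\gamma$ with conditional probability $T^{-x-\gamma+o(1)}$. So if $\mathbb EN\le T^{x+o(1)}$, then with probability $1-o(1)$ every attempt has $\hat\Lambda_t<x+\gamma$. Apply this to (12) and (13) for all triples. Also, with probability $1-o(1)$, every trip has $\hat\Lambda_0\le1+\gamma$, which settles $t=0$. Work on the intersection of these events.

*Conclusion.* Consider a trip with no alarm through report $t\ge1$. Put $\hat\varrho=\sqrt{1+\gamma-\hat R_t}$. The energy test has not fired, so
$$\sqrt{\hat D_t}\le\frac{\|h_{\le t}\|+\|\xi\|}M\le\hat\varrho+\sqrt{\hat\Lambda_t}\le3.\tag{14}$$
Round $\hat R_t$ and $\hat D_t$ down to grid values $R$ and $D$. The trip is an attempt for these values, so (12) gives
$$\sqrt{\hat\Lambda_t}\le\Big(\hat\varrho-\sqrt{\hat D_t}\Big)_++3\sqrt\gamma .$$
Using (14) when $\hat D_t>\hat\varrho^2$, we obtain in all cases
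$$\sqrt{\hat\Lambda_t}+\sqrt{\hat D_t}\le\hat\varrho+6\sqrt\gamma .$$
The left side of (C1) is therefore at most $1+O(\sqrt\gamma)$.

If $\hat D_t\ge\eta$, then (13) leaves two possibilities. The first is $\hat\Lambda_t\le\hat D_t+\gamma$, in which case the left sides of (C1) and (C2) differ by at most $\gamma$. The second is $\hat R_t+2\hat\Lambda_t+2\hat D_t\le1+7\gamma$, which bounds the left side of (C2) directly. Taking $\gamma$ small enough completes the proof. ∎

Next we show that every scenario of cost below one can be realized without detection, whatever the defense does. Choose orthonormal coordinates adapted to each $\mathcal S_n$, so that unit cubes split into exposed and maskable factors.

**Theorem III.7.** Assume $\operatorname{range}\Gamma\subseteq\mathcal S$ and $J(X)<1$. There are $\gamma>0$ and attacks, not depending on the defense, with the following properties. The triples $(\nu,\omega,\rho)$ of different trips are independent, identically distributed, and independent of the defender's randomness. Furthermore:

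1. The law $\mathsf Q$ of $\rho$ satisfies $|d\mathsf Q/d\mathsf N-1|\le f_1+f_2$, where $f_1,f_2\ge0$, $T\int f_1\,d\mathsf N\to0$, and $T\int f_2^2\,d\mathsf N\to0$.
2. There is an event on which $(\nu,\omega)=M(\bar\nu,\bar\omega)+O(1)$. The law of $\rho$ restricted to this event has Lebesgue density at least $T^{-1+\gamma-o(1)}$ on the unit cube centered at $M\operatorname{rep}X$.

*Proof (Theorem III.7).* Since $\Pi_n^\perp(\Gamma u)_n=0$, the attacker observes $\Pi_n^\perp\nu_n$ under every defense. It can therefore set the exposed residual $p_n=\Pi_n^\perp\rho_n$ to any value.

*Construction.* Let $K_n$ and $K'_n$ be the unit cubes in $\mathcal S_n^\perp$ centered at $M\Pi_n^\perp\bar\nu_n$ and $M\Pi_n^\perp(\bar\nu_n+\bar d_n)$. Write $K'_{\le t}=K_1'\times\dots\times K_t'$. Take $\gamma>0$ so small that $R_t+\Lambda_t+\gamma<1$ for all $t$, and
$$R_t+\varphi(\Lambda_t+2\gamma,D_t)<1\quad\text{whenever }D_t>0.\tag{15}$$

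At the start of each trip, the attacker tosses a coin with success probability $T^{\Lambda_0-1+\gamma}$. Let $E_t$ be the event that the coin succeeds and $\Pi_n^\perp\nu_n\in K_n$ for all $n\le t$. By Lemma A.1(a),
$$\mathbb P(E_t)=T^{\Lambda_t-1+\gamma+o(1)},\qquad \pi_t:=\frac{\mathbb P(E_t)}{\mathsf N(K'_{\le t})}=T^{R_t+\Lambda_t-1+\gamma+o(1)}.\tag{16}$$
Hence $\pi_t\le1/2$ for large $T$.

At step $t$, the attacker sets $\Pi_td_t=M\Pi_t\bar d_t$ on $E_t$ and $\Pi_td_t=0$ otherwise. It draws $p_t$ as follows:

- on $E_t$, from $\mathsf N$ conditioned on $K'_t$;
- if $E_t$ fails but $p_{\le t-1}\in K'_{\le t-1}$, from the probability measure proportional to $(1-\pi_t\mathbf 1_{K'_t})\mathsf N$;
- otherwise, from $\mathsf N$.

After step $k$ it sets $d_n=0$. The construction uses only the noise of the current trip and fresh randomness, which gives the independence claims.

*The exposed residuals.* We claim that $p_{\le t}$ is standard normal and that
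$$\mathbb P(E_t\mid p_{\le t})=\pi_t\mathbf 1\{p_{\le t}\in K'_{\le t}\}.\tag{17}$$
This holds for $t=0$. Assume it for $t-1$, and condition on a value of $p_{\le t-1}$ in $K'_{\le t-1}$. Then $E_t$ has probability $\pi_{t-1}\mathsf N(K_t)=\pi_t\mathsf N(K'_t)$. So $E_t$ contributes $\pi_t\mathbf 1_{K'_t}\mathsf N$ to the law of $p_t$, and its complement contributes $(1-\pi_t\mathbf 1_{K'_t})\mathsf N$. For all other values of $p_{\le t-1}$, the event $E_t$ fails and $p_t\sim\mathsf N$. This proves the claim.

*Proof of 1).* Let $F_t=E_t\setminus E_{t+1}$, with $F_k=E_k$. On $F_t$, each $p_n$ with $n>t$ is drawn from a law whose density with respect to $\mathsf N$ is at most $2$. By (17),
$$\mathbb P(F_t\mid p)\le2^k\pi_t\mathbf 1\{p_{\le t}\in K'_{\le t}\}.$$
On $F_t$, the maskable residual is $q=\Pi\rho=\Pi\nu+\Delta_t$, where
$$\Delta_t=M(\Pi_1\bar d_1,\dots,\Pi_t\bar d_t,0,\dots,0),\qquad\|\Delta_t\|^2=D_tM^2.$$
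Off $E_0$ we have $q=\Pi\nu$. The vector $\Pi\nu$ is independent of $p$ and the events $F_t$ jointly. With $L_t=\exp(q^\top\Delta_t-\|\Delta_t\|^2/2)$, it follows that
$$\Big|\frac{d\mathsf Q}{d\mathsf N}-1\Big|=\Big|\sum_t\mathbb P(F_t\mid p)(L_t-1)\Big|\le2^k\sum_{t:D_t>0}\pi_t\mathbf 1\{p_{\le t}\in K'_{\le t}\}(L_t+1).$$

Put $\ell_t=\Lambda_t+2\gamma$. Let $f_1$ collect the terms containing $L_t$, restricted to $\|q-\Delta_t\|^2>\ell_tM^2$, and let $f_2$ be the rest. The integral of the $t$th term of $f_1$ is
$$\mathbb P(E_t)\,T^{-\ell_t+o(1)}=T^{-1-\gamma+o(1)}.$$
By Lemma A.1(c) and the inequality $\varphi(\ell_t,D_t)\ge2\ell_t$, the square of the $t$th term of $f_2$ has integral at most a constant times
$$\pi_t^2\,\mathsf N(K'_{\le t})\,T^{\varphi(\ell_t,D_t)-2\ell_t}=T^{-2-2\gamma+R_t+\varphi(\ell_t,D_t)+o(1)}.$$
This is $o(1/T)$ by (15).

*Proof of 2).* Take the event that $E_k$ holds, $|\omega-M\bar\omega|\le1/2$, and $\rho$ lies in the stated cube. On this event, $\nu=M\bar\nu+O(1)$. Given $E_k$, the variables $p$, $\Pi\nu$, and $\omega$ are independent, and $p$ has Lebesgue density $T^{o(1)}$ on $K'_{\le k}$. The required density is therefore at least
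$$\mathbb P(E_k)\,T^{-\|\Pi\bar\nu\|^2-\bar\omega^2-o(1)}=T^{-1+\gamma-o(1)}.\qquad∎$$

We can now prove the main results. Note that $J(\lambda X)=\lambda^2J(X)$ for $\lambda>0$, and that the sublevel sets of $J$ are bounded.

*Proof (Theorem III.4).*

*Part 1.* Use the watermark (8) and the detector of Theorem III.6. Consider a trip that satisfies (C1) and (C2) for all $t\le k$. Form a scenario $X$ from $(\nu,\omega,d)/M$ by deleting $\Pi_nd_n$ at the initial steps for which $\hat D_n<\eta$.

By (9), $\|\Pi\nu\|\le\|\xi\|+\|a\|/\mu$. By (C1) at $t=0$, $\|a\|\le2M$. Hence
$$R_t\le\hat R_t,\qquad \sqrt{\Lambda_t}\le\sqrt{\hat\Lambda_t}+2/\mu,\qquad D_t\le(1+\mu^{-2})\hat D_t,$$
and $D_t=0$ whenever $\hat D_t<\eta$. Given $\epsilon>0$, we can thus choose $\eta$ small and $\mu$ large so that
$$J(X)\le1+\epsilon,\qquad\|\operatorname{rep}X-\rho/M\|<\epsilon.\tag{18}$$
Moreover, $M\operatorname{err}X=G^\top\nu+g\omega$.

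Let $Z$ be the set of errors of all scenarios satisfying (18). The defender can compute $Z$ from $\rho$. It chooses $u_k$ so that
$$U=-M\,\frac{\sup Z+\inf Z}2,$$
with $U=0$ if $Z$ is empty. This rule is measurable because $\sup Z$ and $\inf Z$ are semicontinuous in $\rho$. By (4), $|c^\top x_m|\le\frac M2\operatorname{diam}Z$.

Given two scenarios satisfying (18), we can make their reports equal by shifting the $\bar\nu$ of one by at most $2\epsilon$. This leaves every $D_t$ unchanged, so it changes the cost and the error by $O(\epsilon)$. By homogeneity, $\operatorname{diam}Z\le2\kappa_{\mathcal S}+O(\epsilon)$. Since $\epsilon$ is arbitrary, part 1 follows.

*Part 2.* By homogeneity, there are scenarios $X,X'$ with costs below one, equal reports, and $\operatorname{err}X-\operatorname{err}X'>2\kappa$. In each trip, the attacker picks one of them with a fair coin and runs the attack of Theorem III.7.

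Property 1) of that theorem is preserved by mixing. The residuals after step $k$ are independent standard normals, as they are without an attack. By Lemma A.2, the law of all residuals is within $o(1)$ of the attack-free law in total variation. Alarms are functions of the residuals and the defender's randomness, so their probability changes by $o(1)$.

Now condition on earlier trips and on the defender's randomness. Then $U$ is a function of the current $\rho$. By (4), for large $T$ and every $\rho$ in the common cube, $U(\rho)$ produces a miss on the event of property 2) for at least one of the two scenarios. Each trip is therefore a miss with conditional probability at least $T^{-1+\gamma-o(1)}$, where $\gamma$ is the smaller of the two constants. The probability of no miss in $T$ trips tends to zero. ∎

*Proof (Theorem III.5).* Take $\mathcal S_n=\mathbb R^r$. Part 2 of Theorem III.4 then applies to every plant, and part 1 applies if $\Gamma$ is onto. It remains to evaluate (6).

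Scale so that $\sigma=1$, and write $G=s\hat G$ with $\|\hat G\|=1$. Put
$$\Lambda=\|\bar\nu\|^2+\bar\omega^2,\qquad D=\|\bar d\|^2,\qquad \bar g=\sqrt{s^2/4+g^2/2}=\tfrac12\sqrt{1+\vartheta},$$
$$W=\sqrt{s^2/4+(g+\bar g)^2}=\frac{\sqrt\vartheta+\sqrt{1+\vartheta}}{\sqrt2}.$$
The set $\{J\le1\}$ is the union of $\mathcal X_0=\{D=0,\ \Lambda\le1\}$ and $\mathcal X_1=\{\varphi(\Lambda,D)\le1\}$.

*Upper bounds.* For $\beta\ge0$, let
$$e_0=\sqrt{(s-\beta)^2+g^2},\qquad e_1=\sqrt{(e_0^2+\beta^2)/2}=\sqrt{(\beta-s/2)^2+\bar g^2}.$$
The Cauchy–Schwarz inequality gives
$$|\operatorname{err}X-\beta\hat G^\top\operatorname{rep}X|\le e_0\sqrt\Lambda+\beta\sqrt D.\tag{19}$$
On $\mathcal X_0$, the right side is at most $e_0$. On $\mathcal X_1$, it is at most $\max\{\beta,e_1\}$. Indeed, either $2\Lambda+2D\le1$, or $(\sqrt\Lambda,\sqrt D)$ lies in the triangle with vertices $(0,0)$, $(0,1)$, and $(\frac12,\frac12)$. The error difference of a pair with equal reports is at most the sum of its two bounds.

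If $\vartheta\le1/3$, take $\beta=1/(2s)$. Then $e_0=e_1=\beta$, so every difference is at most $1/s$.

If $\vartheta\ge1/3$, then $\bar g\le g$, and there are three cases.

- For two scenarios in $\mathcal X_0$, the choice $\beta=s$ gives the bound $2g$.
- For two in $\mathcal X_1$, the choice $\beta=s/2$ gives $2\bar g\le2g$.
- For one in each, take $\beta=\frac s2\big(1+\frac{\bar g}{g+\bar g}\big)$. Then $e_0=\frac{gW}{g+\bar g}\ge e_1=\frac{\bar gW}{g+\bar g}$. Since $e_1^2$ is the mean of $e_0^2$ and $\beta^2$, we have $\beta\le e_1$. The bound is $e_0+e_1=W$.

*Attainment.* Write $[x,\bar\omega,x']$ for the scenario $(x\hat G,\bar\omega,x'\hat G)$. Each of the following pairs has equal reports and costs at most one.

- The pair $[0,\pm1,0]$ has difference $2g$.
- For $\vartheta\le1/3$, put $\lambda=\vartheta/(1-\vartheta)\le1/2$. Take $[1-2\vartheta,\,2sg,\,0]$ and $[-\lambda(1-2\vartheta),\,-2\lambda sg,\,1-\lambda]$. The second has $\sqrt\Lambda=\lambda\le\sqrt D=1-\lambda$. The difference is $(1+\lambda)s=1/s$.
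- Let $(n_1,n_2)=(s/2,\,g+\bar g)/W$, a unit vector. Take $[n_1,n_2,0]$ and
$$\Big[\frac{n_1}2-\frac{n_2s}{4\bar g},\ -\frac{n_2g}{2\bar g},\ \frac{n_1}2+\frac{n_2s}{4\bar g}\Big].$$
The second has $2\Lambda+2D=1$. The difference is $W$.

Hence $\kappa_{\mathcal S}$ is $1/(2s)$ for $\vartheta\le1/3$ and $\max\{g,W/2\}$ otherwise. Finally, $g\ge W/2$ exactly when $\vartheta\ge(2+\sqrt2)/8$. ∎

### B. Constraints Along the Whole Trip

Now require $|c_n^\top x_n|\le\kappa_nM$ at every step $n$, unless an alarm has been raised by report $n-1$. Achievability is otherwise as in Definition II.2. Define $\sigma_n$ and $\vartheta_n$ for $c_n^\top x_n$ as before.

The lower bounds above did not use that the constrained step is the last one. So every defense needs $\kappa_n\ge\sigma_n\psi(\vartheta_n)$, and every public defense needs $\kappa_n\ge\sigma_n$.

**Corollary III.8.** Suppose that $\begin{bmatrix}C_n\\c_n^\top\end{bmatrix}B_{n-1}$ has full row rank for every $n$. Then any margins $\kappa_n>\sigma_n\psi(\vartheta_n)$ are achievable simultaneously.

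*Proof (Corollary III.8).* The rank condition lets $u_{n-1}$ set two quantities independently: the vector $(\Gamma u)_n$, and the total contribution of the inputs to $c_n^\top x_n$. Set the first to $\mu\zeta_n$. Set the second as in the proof of Theorem III.4 with $k=n-1$, or to zero if $n=1$. Run the detectors for all $n$ together and apply a union bound. ∎

The rank condition fails when the constrained variable is itself measured. A watermark can still help in that case.

Suppose that $C_n=I$, $z_n=0$, and each $B_n$ is invertible. With $u=0$, write $c_n^\top x_n=\sum_{j\le n}G_{n,j}^\top\nu_j$, where $\nu_j=\Sigma_{w,j-1}^{-1/2}w_{j-1}$. Let $\hat g_n=\max_j\|G_{n,j}\|$ and $\theta=(2+\sqrt2)/4\approx0.854$.

**Theorem III.9.** For such a plant and any watermark strength $\mu>0$, all margins
$$\kappa_n>\sqrt{1+\mu^2}\,\big(\theta\sigma_n+(2-\theta)\hat g_n\big)$$
are achievable simultaneously with linear feedback.

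*Proof (Theorem III.9).* Choose
$$B_nu_n=\mu\Sigma_{w,n}^{1/2}\zeta_{n+1}-(1-\theta)\sqrt{1+\mu^2}\,A_n\Sigma_{w,n-1}^{1/2}b_n,$$
omitting the second term when $n=0$. This is (8) plus a function of earlier values of $b$. So Theorem III.6 applies, with $k=m$ and a dummy variable $\omega$. Solving (1) gives
$$\frac{c_n^\top x_n}{M\sqrt{1+\mu^2}}=\frac1M\Big(\sum_{j\le n}G_{n,j}^\top a_j-(1-\theta)\sum_{j<n}G_{n,j}^\top b_j\Big).\tag{20}$$

Suppose that (C1) and (C2) hold for $t\le n-1$. Let $\tau$ be the first such $t$ with $\hat D_t\ge\eta$, or $\tau=n$ if there is none. Put $P=\hat R_{\tau-1}$. Let $\sigma'$ and $\sigma''$ be the norms of $(G_{n,j})_{j<\tau}$ and $(G_{n,j})_{j>\tau}$. We bound the absolute value of (20) in three parts.

- By (10), $h-\xi=\mu(b-a)$. So the steps $j<\tau$ contribute at most $\theta\sigma'\sqrt P+\sigma_n\sqrt\eta/\mu$.
- By (C1), step $\tau$ contributes at most $(2-\theta)\hat g_n\sqrt{1+\eta}$.
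- If $\tau<n$, then (C2) at $\tau$ gives $\sum_{j>\tau}\|a_j\|^2\le M^2(1+\eta-P)/2$. Also, (C1) at $n-1$ gives $\sum_{\tau<j<n}\|b_j\|^2\le M^2(1+\eta-P)$. Since $1/\sqrt2+1-\theta=\theta$, the steps $j>\tau$ contribute at most $\theta\sigma''\sqrt{1+\eta-P}$.

By the Cauchy–Schwarz inequality, $\sigma'\sqrt P+\sigma''\sqrt{1+\eta-P}\le\sigma_n\sqrt{1+\eta}$. Taking $\eta$ small completes the proof. ∎

## IV. Implementable Statistical Tests

When $\Gamma$ is onto and $\vartheta\le1/3$, a scalar threshold and a linear correction are enough to approach $\kappa^*$. Use the watermark (8), and define
$$Y=\hat G^\top h,\qquad s_\mu=\frac{\mu s}{\sqrt{1+\mu^2}},\qquad \beta=\frac{s_\mu^2+g^2}{2s_\mu},$$
where $\hat G=G/s$. Raise an alarm if $|Y|\ge\tau$, and choose $u_k$ so that $U=-\beta Y$.

**Theorem IV.1.** Let $\Gamma$ be onto and $s>0$. For all $T\ge1$ and $\tau,\delta>0$, the false alarm probability of this defense is at most $Te^{-\tau^2/2}$. Under every attack, with probability at least $1-Te^{-\tau^2/2}-4e^{-\delta^2/8}$, all trips before the first alarm satisfy
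$$|c^\top x_m|\le\beta(\tau+\delta)+\frac{s\tau}{\sqrt{1+\mu^2}}.$$

*Proof (Theorem IV.1).* With no attack, $Y$ is standard normal, which gives the first claim.

Under attack, condition on earlier trips, the attacker's randomness, and $a$. Then $Y=Z+x$, where $Z=\hat G^\top\xi$ is standard normal and $x$ is fixed. Since $(s_\mu-\beta)^2+g^2=\beta^2$, equations (4) and (9) give
$$c^\top x_m=\beta(Z'-x)+\frac{s\,\hat G^\top a}{\sqrt{1+\mu^2}},$$
where $Z'$ is also conditionally standard normal. Call the trip *bad* if $|Y|<\tau$ and $|Z'-x|>\tau+\delta$. There are two cases.

- If $|x|\le\tau$, an alarm has probability at least $\bar\Phi(\tau-|x|)$. The trip is bad with probability at most $2\bar\Phi(\tau-|x|+\delta)\le2e^{-\delta^2/2}\bar\Phi(\tau-|x|)$.
- If $|x|>\tau$, an alarm has probability at least $1/2$. A bad trip requires $|Z|+|Z'|>\delta$, which has probability at most $2e^{-\delta^2/8}$.

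In both cases, a bad trip is at most $4e^{-\delta^2/8}$ times as likely as an alarm. Summing over trips with no earlier alarm bounds the probability of a bad trip among them by $4e^{-\delta^2/8}$. Finally, $|\hat G^\top a|\le\tau$ in all trips, except with probability at most $Te^{-\tau^2/2}$. ∎

Take $\tau=M+1$ and let $\delta\to\infty$ with $\delta=o(M)$. The resulting margin is $\sigma^2/(2s)+O(1/\mu)$, and its leading term equals $\kappa^*$ for $\vartheta\le1/3$. Convergence is slow, because $\beta\delta$ is not negligible at moderate $T$.

## V. Worked Examples

Model the lateral position of a vehicle by $x_{n+1}=x_n+u_n+w_n$, with unit noise variance, exact sensing, and $m=400$. Then $\sigma=20$, $g=1$, and $s=\sqrt{399}$. The theorems give the following values.

| Setting | Margin $\kappa$ |
|---|---|
| No attacker | $1$ |
| Best public defense | $20$ |
| Full correction $U=-G^\top\rho$, any watermark and detector | at least $19.97$ |
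| Weak watermark, constraint at every step | at most $18.3$ |
| Best defense, terminal constraint | $\approx10.01$ |

The third row follows from Theorem III.7 and Lemma A.2, applied to the scenarios $(0,0,\lambda\hat G)$ with $\lambda\uparrow1$. It shows that adding a watermark to a controller that fully trusts unflagged reports gains almost nothing over dead reckoning. The defense of Section IV corrects only about half of the reported deviation, and it raises the number of safe trips from $T_0$ to about $T_0^{3.99}$.

Now suppose that steering is unavailable for the first 300 steps, so that $\nu_1,\dots,\nu_{300}$ are exposed. Consider the scenarios $\pm(G,g,-G)/\sigma$. Both have report zero, and their errors are $\pm\sigma$. For $t\le300$, we have $R_t=D_t=0$ and $\Lambda_t\le1$. For $t>300$, we have $R_t=0$ and
$$\varphi(\Lambda_t,D_t)\le\frac{2\cdot100+2\cdot99}{400}<1.$$
By Theorem III.4, $\kappa^*=20$. No defense then improves on dead reckoning, although the attack-free margin is still $1$.

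## VI. Conclusion

This paper determines the optimal terminal safety margin of an LTV Gaussian plant over repeated trips, for all defenses and all causal sensor attacks, under Assumptions III.1 and III.2. Secret inputs are necessary for any improvement over dead reckoning, and they can at best halve its margin. The optimal defense masks the noise, limits the number of attempts that an attacker can make, and corrects to the midpoint of the errors that remain possible.

The optimality results are to leading order in $\log T$ and assume unconstrained inputs. In two settings only bounds are proved. The first is plants that violate Assumption III.2, as is typical with noisy sensors and more outputs than inputs. The second is constraints imposed at every step when the rank condition of Corollary III.8 fails.

## Appendix: Statistical Background

**Lemma A.1.** Let $\xi$ be standard normal in a fixed positive dimension. Let $\Delta$ be a deterministic vector, and let $x,y,\Lambda,D\ge0$ be fixed.

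(a) $\mathbb P(\|\xi\|\ge xM)=T^{-x^2+o(1)}$. For a fixed vector $e$, the density of $\xi$ is $T^{-\|e\|^2+o(1)}$, uniformly on the unit cube centered at $Me$.

(b) $\mathbb P(\|\xi+\Delta\|\ge xM)\ge\mathbb P(\|\xi\|\ge xM)$. The left side is at least $T^{-(x-y)_+^2-o(1)}$, uniformly over $\|\Delta\|\ge yM$.

(c) If $\|\Delta\|^2=DM^2$ and $L(q)=\exp(q^\top\Delta-\|\Delta\|^2/2)$, then
$$\int L(q)^2\,\mathbf 1\{\|q-\Delta\|^2\le\Lambda M^2\}\,d\mathsf N(q)\le T^{\varphi(\Lambda,D)-2\Lambda}.$$

*Proof.* Part (a) follows from the Gaussian density and $e^{M^2/2}=T$.

The first claim of (b) is Anderson's inequality [18]: shifting a centered Gaussian vector does not increase the probability of a symmetric convex set. The second follows by keeping only the component of $\xi$ along $\Delta$.

For (c), a change of measure writes the integral as
$$T^D\,\mathbb E\big[e^{\xi^\top\Delta}\mathbf 1\{\|\xi\|^2\le\Lambda M^2\}\big].$$
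Dropping the indicator gives $T^{2D}$, which is the claim when $D\le\Lambda$. If $D>\Lambda$, let $\xi_1$ be the component of $\xi$ along $\Delta$. On the indicated event,
$$\xi^\top\Delta\le\sqrt\Lambda M\xi_1+\sqrt\Lambda(\sqrt D-\sqrt\Lambda)M^2 .$$
Taking expectations gives the bound $T^{D+2\sqrt{\Lambda D}-\Lambda}$, as claimed. ∎

**Lemma A.2.** Let $\mathsf Q$ be a probability measure with $|d\mathsf Q/d\mathsf N-1|\le f_1+f_2$, where $f_1,f_2\ge0$. The total variation distance between $\mathsf Q^{\otimes T}$ and $\mathsf N^{\otimes T}$ is at most
$$\Big(T\int(2f_1+4f_2^2)\,d\mathsf N\Big)^{1/2}.$$

*Proof.* Put $f=d\mathsf Q/d\mathsf N-1$. Considering the cases $f_1\ge f_2$ and $f_1<f_2$ gives
$$(\sqrt{1+f}-1)^2\le\min\{|f|,f^2\}\le2f_1+4f_2^2.$$
The integral of the left side is the squared Hellinger distance. This quantity is subadditive over products, and its square root bounds the total variation distance. ∎
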